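# Low-Rank Single-Index Bandits with Unknown Designs: Dispensing with Scores and Signal Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

For low-rank matrix and tensor bandits with an unknown monotone link, Liu, Kang and Lee (2026) obtain regret $\widetilde O(\sqrt{DT})$, where $D$ is the side length times the total rank. They require a known candidate density, exact scores of the selected law, a Lipschitz link and a lower bound on its average slope. We give a polynomial-time algorithm, T-SORT, that neither knows nor estimates the density. For well-conditioned log-concave designs it attains the same rate uniformly over all bounded nondecreasing links, including discontinuous ones, with no signal condition. For the entire model of Liu, Kang and Lee it attains that rate without the density or any score. In both settings its regret on each fixed instance is polylogarithmic in $T$. The algorithm sorts observations by their fitted index and feeds differences of neighbors to matrix exponential weights.

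## 1 Introduction

In a single-index bandit, the mean reward of an action is an unknown function of one unknown linear measurement. If the function is monotone, the learner only needs to rank actions correctly. If the measurement is given by a low-rank array, the cost of learning the ranking should depend on the rank.

The main theorem of Liu, Kang and Lee (2026, Theorem 3.3), whose paper we call LKL, confirms this. Their algorithm T-ESTOR has regret

$$\widetilde O\Big(\frac{L_f}{\mu_{\min}}\,K\sqrt{r_U(d+K)T}\Big).$$

Here $K$ is the menu size, $d$ the side length and $r_U$ the total rank. The link is $L_f$-Lipschitz, and $\mu_{\min}$ bounds its average slope from below under every greedy policy. T-ESTOR needs the candidate density and the exact score of each selected law. The ratio $L_f/\mu_{\min}$ is unbounded over monotone links, and LKL show that it can be at least $2^K$ for the link $\max\{u,0\}$. For unknown densities, their constructive result covers smooth product laws and has rate $T^{2/3}$ or slower. Can an efficient learner do without the density and without a slope bound?

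We improve their theorem in three ways.

1. **Unknown design.** Under the hypotheses of LKL, regret $\widetilde O(\sqrt{DT})$ is attainable without the density or any score.
2. **Arbitrary monotone links.** For unknown log-concave designs, regret $\widetilde O(K^3\sqrt{DT})$ holds uniformly over all bounded nondecreasing links. Polynomial dependence on $K$ is confined to a warm-up cost. These designs include the product-beta and correlated examples of LKL, as well as Gaussian laws and uniform laws on convex bodies.
3. **Faster rates.** In both settings the same algorithm has polylogarithmic regret on each fixed instance.

Uniformity over links is the main difficulty. All of the reward may come from a step far in a tail, where the design can narrow to a corner. We handle this with weights determined by ranks and spacings. We then prove a planar inequality that bounds the regret of a greedy rule by the information that rule collects.

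### 1.1 Related Work

**Low-rank matrix and tensor bandits.** Jun et al. (2019), Kang et al. (2022) and Yi et al. (2024) treat known links. We take the model, and the use of paired observations with singular-value thresholding, from LKL.

**Single-index bandits.** Kang et al. (2025) introduced greedy epochs based on Stein's identity. Dey, Bhore and Ghosh (2026) obtain the $T^{2/3}$ rate for nonmonotone links. Both rely on a known score and a nonzero signal. Arya and Ong (2026) obtain logarithmic regret in a two-arm model, assuming Gaussian contexts, a smooth link and a stability condition. Ma and Cai (2025) and Dey, Danait, Bhore and Ghosh (2026) allow arm-specific links, which must themselves be learned. For bounded rewards, exponential weights over a net of ranking rules (Auer et al., 2002) already gives square-root regret, but takes time exponential in $D$. We know of no earlier polynomial-time square-root bound that is uniform over monotone links and unknown log-concave designs.

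**Structured single-index estimation.** The monotonicity inequality behind our update is that of the Isotron (Kalai and Sastry, 2009). Differencing neighbors appears in Yatchew (1997). Related estimating equations appear in Ahn et al. (2018) and Balabdaoui et al. (2019).

**Online learning and geometry.** We use matrix exponential weights (Tsuda et al., 2005), updates orthogonal to the iterate (Blackwell, 1956), and the spectral influence function of Minsker (2018). Restarts follow Juditsky and Nesterov (2014), and median boosting follows Nemirovsky and Yudin (1983). That a margin makes greedy regret quadratic in the error is known from Goldenshluger and Zeevi (2013) and Bastani et al. (2021). Planar log-concave geometry is a standard tool for halfspace learning (Balcan and Long, 2013).

## 2 Preliminaries

### 2.1 Problem Setting

At round $t\le T$, the learner sees $K\ge2$ arrays $X_{t,1},\dots,X_{t,K}\in\mathbb R^{d_1\times d_2\times q}$. They are iid from an unknown density $p$ and independent of the past. It selects one, $X_t$, and receives

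$$y_t=f(\langle X_t,\theta\rangle)+\varepsilon_t .$$

The link $f$ is unknown and nondecreasing. We absorb the norm of the parameter into $f$, so that $\|\theta\|=1$, where $\|\cdot\|$ is the Frobenius norm. The noise is drawn afresh from a mean-zero law depending only on $X_t$. Regret is

$$R_T=\sum_{t\le T}\Big[\max_i f(\langle X_{t,i},\theta\rangle)-f(\langle X_t,\theta\rangle)\Big].$$

The learner knows upper bounds on the oscillation of $f$, the noise variance and the covariance $\Sigma$ of $p$. We rescale so that the first two are at most one and $\Sigma\preceq I$. In the units of LKL, our regret bounds are multiplied by $2L_fAB+\sigma$.

Our algorithms are invariant under translations of rewards and arrays. The analysis therefore takes $0\le f\le1$ and $\mathbb EX=0$. Write $Z=\langle X,\theta\rangle$ and, for an independent copy $Z'$,

$$\Delta=\mathbb E|f(Z)-f(Z')|.$$

The learner does not know $\Delta$. Every policy has conditional expected regret at most $K\Delta$ per round, because the range of $K$ numbers is at most the sum of their distances from the first.

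### 2.2 Low-Rank Structure

As in LKL, slices are taken after a known orthogonal transform of the third mode. Matrices correspond to $q=1$. Let $r_*$ be the sum of the slice ranks of $\theta$, and let $r\ge r_*$ be a supplied bound. Put

$$d=\max(d_1,d_2),\qquad D=dr,\qquad d_0=q(d_1+d_2),\qquad \ell=\log(8KTd_0).$$

Let $\|\cdot\|_{\rm op}$ be the largest slice operator norm and $\|\cdot\|_*$ the sum of the slice nuclear norms. Let $\mathcal H(G)$ be the $d_0\times d_0$ block-diagonal matrix with blocks $\left(\begin{smallmatrix}0&G^{(s)}\\G^{(s)\top}&0\end{smallmatrix}\right)$, where $G^{(s)}$ are the slices. Its adjoint is $\mathcal H^*$. Summing over a row or column of one slice gives

$$\|\mathbb E\,\mathcal H(G)^2\|_{\rm op}\le d\sup_{\|J\|=1}\mathbb E\langle G,J\rangle^2. \tag{1}$$

### 2.3 Assumptions

Either of the following suffices.

**Assumption 2.1 (Log-concave design).** The density $p$ is log-concave and $\Sigma\succeq\kappa^{-2}I$.

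This places no further restriction on the link.

**Assumption 2.2 (Regular design and link).** The density $p$ has bounded support, and its zero extension lies in $W^{1,1}$. Its score $S=-\nabla\log p$ satisfies $\mathbb E\langle S,J\rangle^2\le M$ for all unit $J$. The link is $L$-Lipschitz with $L\le\bar L$, where $\bar L\ge1$, and $\mathbb E f'(Z)\ge\gamma L>0$.

For a nonzero parameter $\Theta_*$, the hypotheses of LKL's Theorem 3.3 imply Assumption 2.2. One takes $\gamma=\mu_{\min}/L_f$ and $L$ proportional to $L_f\|\Theta_*\|$. A zero parameter has zero regret.

The constants $c,C>0$ may change from line to line. They depend only on $\kappa$ under Assumption 2.1, and only on $K,M,\gamma,\bar L$ under Assumption 2.2. The notation $\widetilde O$ hides such constants and a universal power of $\ell$.

## 3 Methods

### 3.1 Structured Neighbor Contrasts

Fix a unit array $v$ and $k\in\{1,K\}$. Write $U=\langle X,v\rangle$, let $\Pi_v$ be the projection orthogonal to $v$, and let $\alpha\in[0,\pi]$ be the angle between $v$ and $\theta$.

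A *batch* consists of $b$ rounds. In each, we select the array with the largest $U$ among the first $k$ candidates. The selected arrays are iid with density

$$p_{v,k}=kF(U)^{k-1}p,$$

where $F$ is the distribution function of $U$ under $p$. In particular, selection leaves the conditional law of $X$ given $U$ unchanged.

Sort the batch so that $U_1<\dots<U_b$. Put $\delta_i=U_{i+1}-U_i$ and $f_i=f(Z_i)$. The *neighbor contrast* is

$$G=\sum_{i<b}\omega_i\,(y_{i+1}-y_i)\,\Pi_v(X_{i+1}-X_i). \tag{2}$$

Under Assumption 2.1, the weights are

$$\omega_i=\begin{cases}\displaystyle\sum_{n\in(i,\,b-i)}\min\Big\{\sqrt{b/n},\ \frac1{n\delta_i}\Big\},&k=1,\\[3mm] \displaystyle\min\Big\{K\sqrt{b/i},\ \frac1{i\delta_i}\Big\},&k=K,\end{cases}$$

where the sum has the two terms $n=i$ and $n=b-i$. Under Assumption 2.2, they are $\omega_i=\min\{1,(b\delta_i)^{-2}\}$.

The analysis tracks the *gain*

$$\Gamma=\frac1b\,\mathbb E\sum_{i<b}\omega_i(f_{i+1}-f_i)(Z_{i+1}-Z_i),$$

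in which every term is nonnegative. Let $\operatorname{Reg}(v)$ be the expected one-round regret of maximizing $U$ over the full menu. Put $G_0=\operatorname{Cov}_p(f(Z),X)$.

**Proposition 3.1 (Batch inequalities).** Suppose that either assumption holds, $\Delta\ge1/T$, and $1\le b\le T$.

- **(P0)** $\langle G_0,\theta\rangle\ge c\Delta$ and $\|G_0\|\le\min\{C\ell\Delta,\sqrt\Delta\}$.
- **(P1)** $\mathbb E\langle G,\theta\rangle\ge b\Gamma/2-C\ell$.
- **(P2)** For unit $J$, the moment $\mathbb E\langle G,J\rangle^2$ is at most $C\ell^3b(1+b\Delta)$ if $k=1$, and at most $CK^2\ell^5b(1+b\Gamma)$ if $k=K$.
- **(P3)** If $k=1$, or if Assumption 2.2 holds, then $c\Delta\ell^{-2}\sin^2\alpha\le\Gamma+1/b$. If $k=K$ under Assumption 2.1, then $(c\Delta)^{10K}\sin^2\alpha\le\Gamma+1/b$.
- **(P4)** If $k=K$ and $\|v-\theta\|\le c/(K\ell)$, then $\operatorname{Reg}(v)\le C\ell(\Gamma+1/b)$.

Inequality (P4) replaces the signal condition. Its constant does not depend on the link under Assumption 2.1.

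### 3.2 T-SORT with Structured Updates

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, applied to symmetric matrices through their eigenvalues.

**Pilot estimate.** From $n$ disjoint pairs of observations, form $A_s=\frac12(y-y')(X-X')$ for $s\le n$. Define $\lambda_n$, $\widehat G$ and $g$ by

$$\lambda_n=\sqrt{\frac{8kd\ell}{n}},\qquad \mathcal H(\widehat G)=\frac{2kd}{n\lambda_n}\sum_{s\le n}\psi\Big(\frac{\lambda_n}{2kd}\mathcal H(A_s)\Big),\qquad g=\operatorname{SVT}_{\lambda_n}(\widehat G). \tag{3}$$

Here $\operatorname{SVT}_\lambda$ replaces each slice singular value $s$ by $(s-\lambda)_+$. The middle equation has a solution because $\psi$ is odd.

**Exponential weights.** Given earlier updates $G_1,\dots,G_{j-1}$ and a step size $\eta$, set

$$\Psi_{j-1}=\sum_{i<j}\psi(\eta\mathcal H(G_i)),\qquad P_j=\frac{e^{\Psi_{j-1}}}{\operatorname{tr}e^{\Psi_{j-1}}},\qquad W_j=\mathcal H^*(P_j). \tag{4}$$

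**Stages.** Each stage has a center $a$ and a radius $\rho$. Fix a large constant $C_0$ and put $\rho_0=1/(C_0K\ell^2)$. The remaining parameters are below, with $b_0=\lceil C_0\ell/(\mu\rho^2)\rceil$ and $\widehat\Delta$ supplied by the pilot.

| | Uniform stage, $\rho>\rho_0$ | Greedy stage, $\rho\le\rho_0$ |
|---|---|---|
| $k$ | $1$ | $K$ |
| $\mu$, Assumption 2.1 | $\widehat\Delta/(C_0\ell^5)$ | $\ell^{-2}(\widehat\Delta/C_0)^{20K}$ |
| $\mu$, Assumption 2.2 | $\widehat\Delta/(C_0\ell^5)$ | $\widehat\Delta/(C_0\ell^5)$ |
| $V$ | $C_0\ell^3b\widehat\Delta$ | $C_0^2K^2\ell^5$ |
| $b$ | $b_0$ | $\min\{b_0,\,T,\,\lceil\rho^{-1}\sqrt{T/(DV)}\rceil\}$ |

In both cases, $R=\sqrt{2r}\,\rho$, $m=\lceil D\rho^2Vb\rceil$ and $\eta=1/(4RdVb)$.

**Algorithm 1 (T-SORT).** Execute the following until round $T$.

1. For $n=1,2,4,\dots$, play the first candidate for $2n$ rounds and compute $g$ by (3) with $k=1$. Stop when $\|g\|\ge C_0\ell\sqrt r\,\lambda_n$. Set $\widehat\Delta=\|g\|$, $a=0$ and $\rho=1$.
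2. Perform $\lceil8\ell\rceil$ independent runs. Each restarts (4) and does the following for $j=1,\dots,m$.
   - Choose a unit $v_j$ with $a+RW_j\in\mathbb Rv_j$ and $\langle g,v_j\rangle\ge0$. Play a batch with $(v_j,k)$.
   - If $k=K$ and $\|\Pi_{v_j}a\|>2\rho_0$, take the *correction step* $G_j=(b/\rho_0)\,\Pi_{v_j}a/\|\Pi_{v_j}a\|$. Otherwise let $G_j$ be the contrast (2).

   The run outputs $v_j$ for a uniformly random $j\le m$.
3. Choose an output within $\rho/6$ of more than half of the outputs, or any output if there is none. Replace $a$ by its best approximation of total slice rank at most $r$. Halve $\rho$ and return to step 2.

Beyond inner products, the algorithm needs only sorting and slice SVDs. Its arithmetic cost is polynomial in $T$, $K$ and the dimensions.

### 3.3 Regret Analysis

**Theorem 3.2 (Regret with an unknown design).** Run Algorithm 1 with $C_0$ sufficiently large in terms of the constants of the relevant assumption.

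(i) Under Assumption 2.1, every nondecreasing link with oscillation at most one satisfies

$$\mathbb ER_T=\widetilde O\left(\min\left\{K^3\sqrt{DT},\quad \sqrt{DT}+\frac{K^5D}{\Delta},\quad D\Big(\frac C\Delta\Big)^{20K}\right\}\right).$$

(ii) Under Assumption 2.2,

$$\mathbb ER_T=\widetilde O\big(\min\{\sqrt{DT},\ D/L\}\big).$$

If $\Delta=0$, regret is zero.

**Proof idea.** Every update is orthogonal to the current iterate. The regret bound of exponential weights therefore controls $\sum_j\langle G_j,\theta\rangle$, and hence the total gain. By (P3), a small gain allows the radius to be halved. By (P4), it also bounds the regret of the greedy rounds. Uniform play lasts $\widetilde O(K^4D/\Delta^2)$ rounds and costs at most $K\Delta$ per round, so a weak signal makes exploration cheap as well as long. Appendix D gives the proof.

### 3.4 Lower Bounds

LKL's Theorem 3.4 applies to the product-beta design with a known linear link and Gaussian noise. For all sufficiently large $T$, it gives minimax regret of order at least $K^{-1}\sqrt{dr_UT}$. That design is log-concave with $\kappa=1$, and those instances also satisfy Assumption 2.2.

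For fixed $K$, the square-root bounds in Theorem 3.2 are therefore optimal in $D$ and $T$ up to logarithms. The polylogarithmic bounds do not conflict with this, because the hard instances have $\Delta\to0$ as $T$ grows.

### 3.5 T-SORT without Rank or Signal Inputs

T-ESTOR needs neither a rank bound nor $\mu_{\min}$. Under Assumption 2.2, a variant of T-SORT also does without them.

Take any $\bar q\ge\max\{1,r_*/d\}$. The choice $\bar q=q$ is always valid. Let $b$ be the largest even integer at most $\sqrt{T/\bar q}/(16K\bar L)$, and play arbitrarily if $b=0$.

Perform one run of $\lceil T/b\rceil$ batches with $a=0$, $k=K$, $\eta=1/\sqrt{dT}$ and no correction steps. The value of $R$ does not affect the directions. Before each batch, recompute $g$ by (3) with $k=K$, using all earlier rounds paired in time order. Initially $g=0$.

**Theorem 3.3 (Rank-adaptive regret).** Under Assumption 2.2, this policy satisfies

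$$\mathbb ER_T\le C\big(\ell\sqrt{dr_*T}+\min\{\bar q,T\}\big).$$

Taking $\bar q=q$ gives $\widetilde O(\sqrt{dr_UT})$ whenever $q\le dr_U$. This covers all matrices and all tensors with positive slice rank caps.

## 4 Conclusion

The square-root rate for monotone low-rank single-index bandits does not require knowledge of the design. For log-concave designs, it also requires no slope bound and no continuity of the link. Both conclusions hold in polynomial time, together with polylogarithmic regret on fixed instances.

**Limitations and future work.** Outside the log-concave class we still assume a signal, and our constants are not claimed to improve on those of LKL. Algorithm 1 needs a rank bound and the constants of its assumption. We have not optimized the powers of $K$, $\ell$ and $1/\Delta$, and we report no experiments.

## References

- Ahn, Ichimura, Powell and Ruud (2018). Simple estimators for invertible index models. *J. Bus. Econ. Stat.*
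- Arya and Ong (2026). Elicitation and decision geometry in single-index bandits. arXiv:2609.35622.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Balabdaoui, Groeneboom and Hendrickx (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.*
- Balcan and Long (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.
- Bastani, Bayati and Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.*
- Dey, Bhore and Ghosh (2026). Optimal regret for single index bandits. arXiv:2605.09454.
- Dey, Danait, Bhore and Ghosh (2026). Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
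- Fradelizi (1997). Sections of convex bodies through their centroid. *Arch. Math.*
- Goldenshluger and Zeevi (2013). A linear response bandit problem. *Stochastic Systems*.
- Juditsky and Nesterov (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*.
- Jun, Willett, Wright and Nowak (2019). Bilinear bandits with low-rank structure. *ICML*.
- Kalai and Sastry (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.
- Kang, Hsieh and Lee (2022). Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*.
- Kang et al. (2025). Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.
- Liu, Kang and Lee (2026). Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
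- Ma and Cai (2025). Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
- Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*
- Nemirovsky and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Tsuda, Rätsch and Warmuth (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*.
- Yatchew (1997). An elementary estimator of the partial linear model. *Economics Letters*.
- Yi et al. (2024). Efficient generalized low-rank tensor contextual bandits. Preprint.

## Roadmap

Appendix A collects tools common to both assumptions. Appendices B and C prove Proposition 3.1 under Assumptions 2.1 and 2.2, respectively. Appendix D proves the two theorems.

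## A Common Tools

### A.1 Spectral Updates

The function $\psi$ satisfies $e^{\psi(x)}\le1+x+x^2/2$ and $\psi(x)\ge x-x^2/2$. Below, $\mathbb E_j$ conditions on the history before step $j$.

**Lemma A.1 (Orthogonal updates).** Suppose $\|\theta-a\|_*\le R$ and $\langle G_j,a+RW_j\rangle=0$ for every $j$. Then

$$\mathbb E\sum_{j\le m}\langle G_j,\theta\rangle\le\frac{R\ell}\eta+R\eta\,\mathbb E\sum_{j\le m}\|\mathbb E_j\mathcal H(G_j)^2\|_{\rm op}.$$

**Proof.** Put $W=(\theta-a)/R$, so that $\langle G_j,\theta\rangle=R\langle G_j,W-W_j\rangle$.

There is a positive semidefinite $P$ of trace one with $\mathcal H^*(P)=W$. To construct it, place $\frac s2(x;x')(x;x')^\top$ in the appropriate block for each singular triple $(s,x,x')$ of $W$, and add a multiple of the identity.

The Golden–Thompson inequality gives

$$\log\operatorname{tr}e^{\Psi_j}-\log\operatorname{tr}e^{\Psi_{j-1}}\le\eta\langle G_j,W_j\rangle+\tfrac{\eta^2}2\operatorname{tr}\big(P_j\mathcal H(G_j)^2\big).$$

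On the other hand,

$$\log\operatorname{tr}e^{\Psi_m}\ge\operatorname{tr}(P\Psi_m)\ge\sum_j\Big[\eta\langle G_j,W\rangle-\tfrac{\eta^2}2\operatorname{tr}\big(P\mathcal H(G_j)^2\big)\Big].$$

Combine these, use $\log\operatorname{tr}e^{\Psi_0}\le\ell$, and take expectations. ∎

**Lemma A.2 (Pilot estimate).** Suppose that, given the past, the two arrays in pair $s$ are iid from some $p_{v,k}$. Put $\bar G=n^{-1}\sum_s\mathbb E_sA_s$, where $\mathbb E_sA_s=\operatorname{Cov}_{p_{v,k}}(f(Z),X)$. With probability at least $1-T^{-2}$,

$$\|g\|\le\|\bar G\|,\qquad\langle g,\theta\rangle\ge\langle\bar G,\theta\rangle-2\sqrt{r_*}\,\lambda_n .$$

**Proof.** The conditional second moment of a reward difference is at most $3$, and $p_{v,k}\le kp$. Hence (1) gives $\|\mathbb E_s\mathcal H(A_s)^2\|_{\rm op}\le2kd$.

Put $\eta=\lambda_n/(2kd)$ and $B_s=\psi(\eta\mathcal H(A_s))-\eta\mathcal H(\mathbb E_sA_s)$. Lieb's concavity theorem and operator monotonicity of the logarithm give

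$$\mathbb E_s\operatorname{tr}e^{H+B_s}\le e^{\eta^2kd}\operatorname{tr}e^H$$

for every symmetric $H$ determined by the past. Iterate and apply Markov's inequality. Since a dilation has symmetric spectrum, $\|\widehat G-\bar G\|_{\rm op}\le\lambda_n$ except with probability $d_0e^{-2\ell}\le T^{-2}$.

On this event, $\|g-\bar G\|_{\rm op}\le2\lambda_n$, which gives the second claim. The first follows because $\|g\|$ is the Frobenius distance from $\widehat G$ to the operator-norm ball of radius $\lambda_n$, and this ball contains $\widehat G-\bar G$. ∎

### A.2 Reduction to Step Links

The layer-cake formula gives $f(Z)=\int\mathbf 1\{Z>z\}\,\nu(dz)$ almost surely, for a probability measure $\nu$ on $[-\infty,\infty]$. The quantities $\Gamma$, $\operatorname{Reg}$ and $\Delta$ are linear over this mixture. A subscript $z$ denotes their value for the step at $z$. Infinite $z$ contribute nothing.

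Put $\tau_z=\min\{\Pr(Z>z),\Pr(Z\le z)\}$. Then $\int\tau_z\,d\nu\ge\Delta/2$.

A variable $Z'$ with density at most $1/h$ satisfies $\mathbb E|Z'-z|\ge h/4$. If $Z$ is independent of $Z'$, conditioning on $Z'$ therefore gives

$$\mathbb E\big[|Z-Z'|\mathbf 1\{z\text{ separates }Z,Z'\}\big]\ge\tfrac h4\min\{\Pr(Z>z),\Pr(Z\le z)\}. \tag{5}$$

Integrating over $\nu$ shows that $\operatorname{Cov}(f(Z),Z)\ge c\Delta$ whenever $Z$ has density at most $C$. Also, $\|G_0\|^2\le\operatorname{Var}f(Z)\le\Delta$.

Inequalities (P3) and (P4) are trivial if $\sin\alpha=0$. Otherwise, write $Z=U\cos\alpha+Y\sin\alpha$, where $Y$ is the coordinate along a unit array orthogonal to $v$.

## B Log-Concave Designs

We use the following published facts.

- **(L1)** Products, marginals, linear images and restrictions to convex sets preserve log-concavity (Prékopa, 1973). If $h$ is a log-concave density on the line with distribution function $H$, then $H$ and $1-H$ are log-concave, and $h\circ H^{-1}$ is concave on $(0,1)$ (Bobkov, 1996).
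- **(L2)** A centered log-concave density in dimension one or two, with covariance between $\kappa^{-2}I$ and $I$, is at most $C$ everywhere. It is at least $c$ on a ball of radius $c_0>0$ about the origin, and its tails are at most $Ce^{-cs}$. A log-concave variable $\xi$ with maximal density $1/h$ satisfies $\Pr(|\xi-\mathbb E\xi|>sh)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).
- **(L3)** A planar log-concave density at its centroid is at least $e^{-2}$ times its maximum (Fradelizi, 1997).

Let $p_2$ be the density of $(U,Y)$ under $p$, and let $p_U,p_Z$ be the marginal densities. These facts give $p_U\ge c\min\{F,1-F\}$. They also give

$$p_2((1-\lambda)x+\lambda\xi)\ge c\,p_2(x)\qquad(x\in\mathbb R^2,\ |\xi|\le c_0,\ 0\le\lambda\le1). \tag{6}$$

The same inequality holds for one-dimensional marginals.

### B.1 Moments

**Proof of (P0).** By Appendix A.2, only $\|G_0\|\le C\ell\Delta$ remains. For unit $J$, truncation at $C\ell$ gives

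$$\langle G_0,J\rangle\le\tfrac12\mathbb E\big[|f(Z)-f(Z')|\,|\langle X-X',J\rangle|\big]\le C\ell\Delta+1/T.\qquad∎$$

**Proof of (P1).** The weights do not depend on the noise, so

$$\mathbb E\langle G,\theta\rangle=b\Gamma-\cos\alpha\,\mathbb E\sum_i\omega_i(f_{i+1}-f_i)\delta_i. \tag{7}$$

The claim follows from $\sum_i\omega_i\delta_i\le2(1+\log b)$. ∎

**Proof of (P2).** Put $\Xi=\max_i|\langle X_i,\Pi_vJ\rangle|$, so that $\Pr(\Xi>s)\le CKbe^{-cs}$. Deterministically, $\sum_i\omega_i^2\le Ck^2b\ell$. The noise part of $\langle G,J\rangle$ therefore has second moment at most $Ck^2b\ell^3$.

The remaining part is at most $2\Xi\Lambda$ in absolute value, where $\Lambda=\sum_i\omega_i|f_{i+1}-f_i|\le CKb$. Truncating $\Xi$ at $C\ell$ gives

$$\mathbb E\langle G,J\rangle^2\le Ck^2b\ell^3+C\ell^2\,\mathbb E\Lambda^2 .$$

If $k=1$, Cauchy–Schwarz gives $\Lambda^2\le Cb\ell\sum_i|f_i-\mathbb Ef(Z)|$. Hence $\mathbb E\Lambda^2\le Cb^2\ell\Delta$.

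If $k=K$, Jensen's inequality reduces the problem to a step at $z$. Let $N_z$ be the sum whose expectation is $b\Gamma_z$. For every $s>0$,

$$\Lambda_z\le N_z/s+K\sum_i\sqrt{b/i}\;\mathbf 1\{|Z_i-z|\le s\}.$$

The values $F(U_i)^K$ are uniform order statistics. By Chernoff bounds, the following hold together except with probability $(KT)^{-2}$.

- For all $i$, $F(U_i)^K\le C\ell i/b$.
- For all dyadic $s\in[1/(KT),1]$,
$$\sum_i\min\{\sqrt b,F(U_i)^{-K/2}\}\mathbf 1\{|Z_i-z|\le s\}\le C(bKs+\sqrt b\,\ell).$$

For the second statement, the unsorted summands are iid and lie in $[0,\sqrt b]$. Their mean is at most $K\,\mathbb E_p[F(U)^{K/2-1}\mathbf 1\{|Z-z|\le s\}]\le CKs$.

On this event,

$$\Lambda_z\le N_z/s+CK^2\sqrt\ell\,bs+CK\sqrt b\,\ell^{3/2}$$

for all $s>0$. Nondyadic and small $s$ follow by monotonicity, and $s\ge1$ follows from $\Lambda_z\le2Kb$. Optimizing $s$ gives $\Lambda_z^2\le CK^2(\ell bN_z+b\ell^3)$. The exceptional event contributes at most $C$ to the expectation. Thus $\mathbb E\Lambda^2\le CK^2\ell^3b(1+b\Gamma)$. ∎

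### B.2 The Gain of a Step

Fix $z$. Write $\Phi=F^k$ and $\varphi=\Phi'$ for the distribution function and density of the selected $U$. Define

$$\bar p(u)=\sup_yp_2(u,y),\qquad w(u)=\frac{p_U(u)}{\bar p(u)},\qquad \beta(u)=\min\{\Pr(Z>z\mid U=u),\Pr(Z\le z\mid U=u)\}.$$

The conditional density of $Z$ given $U=u$ has maximum $1/(w(u)\sin\alpha)$. By (L2), $w\ge cp_U$.

Let $\mathcal I=\{u:\min(\Phi,1-\Phi)\ge32/b\}$. With $t=\min\{F,1-F\}$, put

$$\Omega=\min\{t^{-1/2},p_U/t\}\quad(k=1),\qquad\Omega=\varphi/\Phi=Kp_U/F\quad(k=K).$$

**Lemma B.1 (Neighbors).** We have $\Gamma_z\ge c\sin\alpha\int_{\mathcal I}\Omega\,w\,\beta\,\varphi\,du$.

**Proof.** Condition on one observation having $U=u\in\mathcal I$, and put $s=\Phi(u)$. The other $\Phi$-values are iid uniform. With probability at least $1-2e^{-4}-\frac12\ge\frac14$, the following all hold.

- The observation has a neighbor on each side whose $\Phi$-value is within $8/b$ of $s$.
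- At most $4bs$ observations lie below it.
- At most $4b(1-s)$ observations lie above it.

Work on this event. Since $\varphi\circ\Phi^{-1}$ is concave and $8/b\le\frac14\min\{s,1-s\}$, we have $\varphi\ge\varphi(u)/2$ between the two neighbors. Each adjacent gap $i$ therefore satisfies

$$\delta_i\le\frac{16}{b\varphi(u)},\qquad i\le5bs,\qquad b-i\le5b(1-s).$$

These imply $\omega_i\ge c\Omega(u)$. For $k=K$, we also use $Ks^{-1/2}\ge K/F(u)\ge c\Omega(u)$.

Let $u'$ be the neighbor for which $u$ lies between $0$ and $u'$. By (6) with $\xi=0$, we have $\bar p(u)\ge c\bar p(u')$. The inequalities $\varphi(u')\ge\varphi(u)/2$ and $\Phi(u')\le\frac54\Phi(u)$ give $p_U(u')\ge p_U(u)/3$. Hence $w(u')\ge cw(u)$.

Given all the $U$-values, the arrays are independent. By (5), the gap between $u$ and $u'$ contributes at least $c\,\Omega(u)w(u)\beta(u)\sin\alpha$ to $b\Gamma_z$. Sum over the $b$ observations, noting that each gap is used at most twice. ∎

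### B.3 Identification

We need an elementary fact about discs. Suppose a disc of radius $h$ has its center within $h/2$ of the line $\{Z=z\}$. The line then contains a segment of length $h/2$ whose points are at least $h/4$ from the boundary of the disc. The $U$-values of this segment fill an interval of length $(h/2)\sin\alpha$. For each $u$ in this interval, the section $\{U=u\}$ of the disc has length at least $h/4$ on each side of the line.

**Lemma B.2 (Width).** For $k=1$, we have $\Omega w\ge c/\ell$ on $\mathcal I$.

**Proof.** By reflection, take $u\ge0$. Since $t\ge1/T$, we have $u\le C\ell$. Put

$$h=\frac{1-F(u)}{p_U(u)},\qquad\lambda=\min\{1,h/u\},\qquad u'=(1-\lambda)u .$$

The hazard rate is nondecreasing and $u-h\le u'\le u$. Hence $1-F(u')\le e(1-F(u))$ and $p_U(u')\le e\,p_U(u)$.

By (6), $p_2\ge cp_2(u,y)$ on the disc of radius $\lambda c_0$ about $(1-\lambda)(u,y)$. Integrating along a diameter and maximizing over $y$ gives $p_U(u')\ge c\lambda\bar p(u)$. Therefore

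$$w(u)\ge c\lambda\ge\frac{ct}{\ell p_U(u)},$$

where the last step uses $t/p_U\le C$. Multiplying by $w\ge cp_U$ gives $w\ge c\sqrt{t/\ell}$. These two lower bounds handle the two terms in $\Omega$. ∎

**Lemma B.3 (Overlap).** If $\tau_z\ge1/T$, then $\int\beta\,p_U\,du\ge c\tau_z\sin\alpha/\ell$.

**Proof.** By reflection, take $z\ge0$. Put $Q=\Pr(Z>z)$, and choose $z'$ with $\Pr(Z>z')=Q/2$. Then $z'\le C\ell$.

On $[z,z']$, we have $p_Z(z)/2\le p_Z\le Cp_Z(z)$, by (L1) and (6) respectively. Thus $p_Z(z)(z'-z)\ge cQ$.

Put $\lambda=(z'-z)/(2z'+c_0)\le\frac12$. The interval $I$ of length $\lambda c_0/2$ starting at $z/(1-\lambda)$ lies in $[z,z']$. Hence $\Pr(Z\in I)\ge cQ/\ell$.

For a nonnegative planar function $\phi$, define

$$\mathcal O(\phi)=\int\min\Big\{\int_{Z>z}\phi\,dy,\ \int_{Z\le z}\phi\,dy\Big\}\,du .$$

This functional is monotone, positively homogeneous and concave, and $\mathcal O(p_2)=\int\beta p_U$.

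Let $x\sim p_2$, and let $\xi$ be independent and uniform on the disc of radius $c_0$. By (6), the density of $(1-\lambda)x+\lambda\xi$ is at most $Cp_2$. It is also a mixture of uniform densities on discs of radius $\lambda c_0$. When $Z(x)\in I$, the disc fact applies and gives that component $\mathcal O\ge c\sin\alpha$. Concavity completes the proof. ∎

**Proof of (P3) for $k=1$.** The complement of $\mathcal I$ has probability at most $64/b$. Lemmas B.1–B.3 therefore give

$$c\tau_z\ell^{-2}\sin^2\alpha\le\Gamma_z+1/b .$$

This is trivial if $\tau_z<1/T$. Integrate over $\nu$. ∎

**Proof of (P3) for $k=K$.** Suppose $\tau_z>0$. We first find a disc centered on $\{Z=z\}$, with radius $h=c\tau_z^2\le1/100$, on which $p_2\ge h$. For this purpose we may reflect, so take $z\ge0$ and define $Q,z'$ as above.

Since $p_Z\le C$, we have $z'-z\ge cQ$. By Chebyshev's inequality, the set $\{Z\ge z',\ |x|^2\le8/Q\}$ has probability at least $Q/4$. It therefore contains a point $x_0$ with $p_2(x_0)\ge cQ^2$. Applying (6) with $\lambda=1-z/Z(x_0)\ge cQ^{3/2}$ produces the disc.

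The disc fact now gives an interval of length $(h/2)\sin\alpha$ on which $p_U\ge\beta p_U\ge h^3$. Each point of the interval is the $U$-coordinate of the center of a subdisc of radius $h/4$. Hence $\min\{F,1-F\}\ge h^4$ there.

If $h^{4K}\ge32/b$, this interval lies in $\mathcal I$, and on it

$$\Omega w\beta\varphi\ge c\,p_U^2F^{K-2}(\beta p_U)\ge ch^{4K+1}.$$

Lemma B.1 then gives $\Gamma_z\ge ch^{4K+2}\sin^2\alpha$. Otherwise, $1/b\ge h^{4K}/32$. In either case,

$$(c\tau_z)^{10K}\sin^2\alpha\le\Gamma_z+1/b .$$

Integrate over $\nu$ and apply Jensen's inequality. ∎

### B.4 Gain Dominates Regret

**Proof of (P4).** It suffices to treat a step at $z$, with $b\ge128$. Choose $u_0$ with $\Phi(u_0)=32/b$.

Let $X\sim p$ and $X'\sim p_{v,K-1}$ be independent, and define

$$E=\{Z>z\ge Z',\ U'\ge u_0\}.$$

Regret occurs only if an unselected candidate is above the step and the best fitted candidate among the other $K-1$ is not. Hence

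$$\operatorname{Reg}_z(v)\le32/b+K\Pr(E,\ U'>U). \tag{8}$$

We may assume $\Pr(E)\ge1/(KT)$.

Put $\zeta=Z-Z'$ and $\xi=\langle X-X',\theta-v\rangle$. Then $U'>U$ exactly when $\xi>\zeta$. By (L1), the pair $(\zeta,\xi)$ has a log-concave density $\phi$ given $E$. We use the version obtained by integrating over fibers. Let $\bar x=(\bar\zeta,\bar\xi)$ be its centroid.

*Locating the centroid.* We claim that $\bar\zeta\ge c/K$. Note that $E$ is a product event.

If $\Pr(Z>z)\ge1/(4K)$, then $Z$ has conditional density at most $CK$, so $\mathbb E[Z-z\mid E]\ge c/K$.

Otherwise, $\Pr(Z'>z)\le\frac14$, while $\Pr(U'<u_0)\le\Phi(u_0)^{1/2}\le\frac12$. The restriction on $X'$ then has probability at least $\frac14$. So $Z'$ has conditional density at most $CK$, and $\mathbb E[z-Z'\mid E]\ge c/K$. This proves the claim.

Next, $\Pr(|\xi|>s\|v-\theta\|)\le CKe^{-cs}$. If the constant in the hypothesis of (P4) is small enough, it follows that

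$$|\bar\xi|\le\bar\zeta/2,\qquad\Pr(|\xi|>\bar\zeta/2)\le1/(KT).$$

*Projecting onto the diagonal.* Consider a point $x=(\zeta,\xi)$ with $0<\zeta<\xi\le\bar\zeta/2$. The segment from $\bar x$ to $x$ crosses the diagonal at a point $(y,y)$ with $0<y\le\bar\zeta/2$. Write

$$x=\bar x+s\big((y,y)-\bar x\big).$$

The constraint $\zeta>0$ gives $1\le s\le1+2y/\bar\zeta\le2$. The Jacobian of this parametrization is $s(\bar\zeta-\bar\xi)\le3\bar\zeta$. Log-concavity and (L3) give $\phi(x)\le e^2\phi(y,y)$. Consequently,

$$\Pr(\zeta<\xi\le\bar\zeta/2\mid E)\le6e^2\int_0^\infty y\,\phi(y,y)\,dy. \tag{9}$$

The diagonal corresponds to $U=U'$. Put $\chi(u)=\operatorname{Cov}(\mathbf 1\{Z>z\},Z\mid U=u)$. This equals the mean of $(Z-Z')\mathbf 1\{Z>z\ge Z'\}$ given $U=U'=u$. Tonelli's theorem therefore gives

$$K\Pr(E)\int_0^\infty y\,\phi(y,y)\,dy=K(K-1)\int_{u_0}^\infty p_U^2F^{K-2}\chi\,du\le\int_{u_0}^\infty\Omega\chi\varphi\,du .$$

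Together with (8) and (9), this yields

$$\operatorname{Reg}_z(v)\le\frac Cb+C\int_{u_0}^\infty\Omega\chi\varphi\,du. \tag{10}$$

*Comparison with the gain.* Up to sign, $\chi(u)$ is the conditional expectation of $Z-\mathbb E[Z\mid U=u]$ on an event of probability $\beta(u)$. The last part of (L2) gives

$$\chi\le C\ell\,w\sin\alpha\,\Big(\beta+\frac1{KT}\Big).$$

Since $w(u)\le4\,\mathbb E[|Y|\mid U=u]$, we have $\int\Omega w\varphi\le CK^2$. Recall that $\sin\alpha\le c/(K\ell)$. By Lemma B.1, the integral in (10) over $\mathcal I$ is at most $C\ell\Gamma_z+C/T$.

It remains to treat $\{\Phi>1-32/b\}$. There $\Omega\le CK$ and $\chi\le\sin\alpha\,\mathbb E[|Y|\mid U=u]$. This set has probability $32/b$ under $p_{v,K}$, and the tails of $Y$ under that law are at most $CKe^{-cs}$. Its contribution is therefore at most $CK\ell\sin\alpha/b\le C/b$. ∎

## C Regular Designs

We use two facts from LKL (Appendices B.1 and E.2). Under Assumption 2.2, every unit projection of $p$ has density at most $\sqrt M/2$. Also, integration by parts against $S$ is valid with no boundary term.

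**Signal and (P0).** We have $0\le f'\le L$ and $\mathbb E_pf'(Z)\ge\gamma L$, and $F(U)$ is uniform under $p$. Rearrangement gives

$$\mathbb E_{p_{v,k}}f'(Z)\ge\gamma_0L,\qquad\gamma_0=\gamma^K.$$

Under $p_{v,k}$, the variable $Z$ has density at most $C$. Let $H$ be its distribution function. Then

$$\mathbb E|f(Z)-f(Z')|=2\int f'H(1-H)\,dz\ge c\,\mathbb E\big[f'(Z)H(Z)(1-H(Z))\big]\ge cL .$$

The last step discards the two tails of probability $\gamma_0/4$ each. Appendix A.2 and Cauchy–Schwarz now give

$$\operatorname{Cov}_{p_{v,k}}(f(Z),Z)\ge cL,\qquad\|\operatorname{Cov}_{p_{v,k}}(f(Z),X)\|\le KL. \tag{11}$$

In particular, $cL\le\Delta\le\sqrt2L$, and (P0) follows.

**Proof of (P1) and (P2).** Monotonicity and the Lipschitz condition give

$$\mathbb E\sum_i\omega_i(f_{i+1}-f_i)^2\le Lb\Gamma. \tag{12}$$

Also, $\sum_i\omega_i\delta_i^2\le1/b$. Applying Young's inequality in (7) yields

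$$\mathbb E\langle G,\theta\rangle\ge\frac{b\Gamma}2-\frac L{2b}. \tag{13}$$

For the variance, delete one observation and recompute (2) with the same function of the gaps as weight. This changes at most three terms. They involve only the deleted observation and its two neighbors, and their weights are at most one. The Efron–Stein inequality therefore bounds the variance by $C\,\mathbb E\sum_i\langle X_i,\Pi_vJ\rangle^2$.

Combining this with Cauchy–Schwarz and (12) gives

$$\operatorname{Var}\langle G,J\rangle\le Cb,\qquad\|\mathbb EG\|^2\le4KLb^2\Gamma. \tag{14}$$

Finally, $\Gamma\le4KL\le C\Delta$. This proves (P1) and (P2). ∎

**Proof of (P3).** Let $S_Y$ be the component of $S$ along the $Y$-direction. Integrate by parts in that direction, against $\phi(U)$ and $\phi(U)f(Z)$ for smooth $\phi$. This gives

$$\mathbb E[S_Y\mid U]=0,\qquad\operatorname{Cov}(f(Z),S_Y\mid U)=\sin\alpha\,\mathbb E[f'(Z)\mid U].$$

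These conditional identities also hold under $p_{v,k}$, where $\mathbb ES_Y^2\le KM$.

For $h\ge1$, put $I_i=\mathbf 1\{i<b,\ b\delta_i\le h^2\}$. At most $2b/h$ gaps inside $[-h,h]$ are longer than $h^2/b$. The expected number of observations outside $[-h,h]$ is at most $bK/h^2$.

For a large constant $h$ and $b\ge4/\gamma_0$, the expected number of $i\le b$ with $I_i=0$ is thus at most $\gamma_0b/2$. Since the $I_i$ depend only on the $U$-values,

$$\frac{\gamma_0Lb}2\sin\alpha\le\sin\alpha\,\mathbb E\sum_iI_if'(Z_i)\le\Big(bKM\;\mathbb E\sum_iI_i\operatorname{Var}(f(Z)\mid U=U_i)\Big)^{1/2}.$$

We have $\omega_i\ge h^{-4}I_i$. By conditional independence and (12), the last expectation is at most $h^4Lb\Gamma$. Hence

$$\Gamma\ge cL\sin^2\alpha\qquad(b\ge4/\gamma_0). \tag{15}$$

For smaller $b$, (P3) is trivial. ∎

**Proof of (P4).** For candidate $i$ in a menu, put $e_i=\langle X_i,\theta-v\rangle$. If $i$ is optimal and $j$ is selected, then $0\le Z_i-Z_j\le2\max\{|e_i|,|e_j|\}$. Therefore

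$$\operatorname{Reg}(v)\le L\sum_{i\ne j}\mathbb E\big[|Z_i-Z_j|\mathbf 1\{|Z_i-Z_j|\le2|e_i|\}\big]\le2LK^2\sqrt M\,\|v-\theta\|^2. \tag{16}$$

For the second inequality, condition on $X_i$ and use the density bound for $Z_j$. If $\|v-\theta\|\le1$, then $\|v-\theta\|\le2\sin\alpha$. Now (15) gives (P4) for $b\ge4/\gamma_0$, and smaller $b$ is trivial. ∎

## D Regret Proofs

We repeatedly use the identity

$$\|v-\theta\|\,\|v+\theta\|=2\sin\alpha. \tag{17}$$

Regret is nonnegative, so we may let an unfinished run continue past round $T$.

### D.1 Proof of Theorem 3.2

If $\Delta<1/T$, expected regret is at most $K$. If $D>T$, the bound $R_T\le T$ suffices. Assume that neither holds. Until the final rate calculations, $c$ and $C$ do not depend on $C_0$.

**The pilot.** With probability at least $1-1/T$, Lemma A.2 holds at every pilot step completed within the horizon. Work on this event.

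At stopping, (P0) gives $\sqrt r\lambda_n\le C\Delta/C_0$. Hence, for large $C_0$,

$$c\Delta\le\langle g,\theta\rangle\le\widehat\Delta\le\min\{C\ell\Delta,\sqrt\Delta\}. \tag{18}$$

The pilot must stop once $c\Delta\ge(C_0\ell+2)\sqrt r\lambda_n$. It therefore lasts $\widetilde O(D/\Delta^2)$ rounds.

If $\langle g,v\rangle\ge0$, then (18) gives $\|v+\theta\|\ge c/\ell$. By (17), every direction played satisfies

$$\|v_j-\theta\|\le C\ell\sin\alpha_j. \tag{19}$$

**One run.** Call a stage *valid* if $\|a-\theta\|\le\rho$. The first stage is valid. In a valid stage, $\theta-a$ has total rank at most $2r$, so $\|\theta-a\|_*\le R$.

Consider a valid stage with $b\le T$. Let $\Gamma_j$ be the gain of batch $j$, except that $\Gamma_j=1$ at a correction step. For large $C_0$, we claim that

$$\mathbb E_j\langle G_j,\theta\rangle\ge\frac{b\Gamma_j}2-C\ell,\qquad\mathbb E_j\langle G_j,J\rangle^2\le Vb(1+b\Gamma_j),\qquad\mu\|v_j-\theta\|^2\le\Gamma_j+\frac1b. \tag{20}$$

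At ordinary steps, this follows from (P1)–(P3), (18) and (19). In uniform stages, we also use $b\widehat\Delta\ge1$.

At a correction step,

$$\langle G_j,\theta\rangle\ge\frac b{\rho_0}\big(\|\Pi_{v_j}a\|-\|a-\theta\|\big)\ge b .$$

Also $\|G_j\|^2=b^2/\rho_0^2\le Vb^2$ and $\mu\le\frac14$. So (20) holds there too.

Lemma A.1, (1) and the choice of $\eta$ now give

$$\frac b2\,\mathbb E\sum_j\Gamma_j-C\ell m\le8D\rho^2Vb\ell+\frac m4+\frac b4\,\mathbb E\sum_j\Gamma_j .$$

The gains are bounded uniformly in $v_j$, so we may rearrange. Since $m\ge D\rho^2Vb$,

$$b\,\mathbb E\sum_{j\le m}\Gamma_j\le C\ell m. \tag{21}$$

**Halving the radius.** If $b<b_0$, then $mb\ge T$. Thus a stage that ends before round $T$ has $b=b_0\le T$. Since $b_0\ge\rho^{-2}$, at most $C\ell$ stages begin.

In a valid stage with $b=b_0\le T$, (20) and (21) show that the output $v$ of each run satisfies

$$\mathbb E\|v-\theta\|^2\le\frac{C\ell}{\mu b}\le\frac{C\rho^2}{C_0}.$$

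For large $C_0$, it is within $\rho/12$ of $\theta$ with probability at least $\frac34$. The runs are conditionally independent. By Hoeffding's inequality, more than half of the outputs are this close, except with probability $e^{-\ell}\le1/T$.

On that event, the output chosen in step 3 is within $\rho/4$ of $\theta$. Its best approximation of total rank at most $r$ is then within $\rho/2$ of $\theta$. The next stage is therefore valid. All failure events together contribute at most $C\ell$ to expected regret.

**Uniform stages.** Each uniform run lasts

$$mb\le2D\rho^2Vb^2=\widetilde O\Big(\frac D{\Delta^2\rho^4}\Big)$$

rounds, and $\rho>\rho_0$. The pilot and all uniform stages therefore last $\widetilde O(K^4D/\Delta^2)$ rounds. Their expected regret is at most

$$K\Delta\min\Big\{T,\ \widetilde O\Big(\frac{K^4D}{\Delta^2}\Big)\Big\}=\widetilde O\Big(\min\Big\{K^3\sqrt{DT},\ \frac{K^5D}\Delta\Big\}\Big). \tag{22}$$

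**Greedy stages.** At an ordinary step of a valid greedy stage,

$$\sin\alpha_j=\|\Pi_{v_j}\theta\|\le\|\Pi_{v_j}a\|+\rho\le3\rho_0 .$$

By (19), the hypothesis of (P4) holds for large $C_0$. At a correction step, $\operatorname{Reg}(v_j)\le1=\Gamma_j$. By (21), each run therefore has expected regret at most $C\ell^2m$.

Since $\rho^2V\le\ell$, the choice of $b$ gives

$$m\le1+D\ell+\min\Big\{\sqrt{DT\ell},\ \frac{C_0DV\ell}\mu\Big\}.$$

There are at most $C\ell^2$ runs in total. The greedy stages thus cost $\widetilde O(\min\{\sqrt{DT},K^2D/\mu\})$.

Under Assumption 2.1, (18) gives $K^2/\mu\le\ell^2(C/\Delta)^{20K}$. Under Assumption 2.2, it gives $1/\mu=\widetilde O(1/L)$, and we also have $\Delta\ge cL$. Adding (22) proves both parts. ∎

### D.2 Proof of Theorem 3.3

If $b<4/\gamma_0$, then $T\le C\bar q$ and the claim is trivial. Otherwise, apply Lemma A.1 with $a=0$, $R=\sqrt{r_*}$ and $m=\lceil T/b\rceil$.

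Separate the mean of $G_j$ from its fluctuation. By (1) and (14),

$$\|\mathbb E_j\mathcal H(G_j)^2\|_{\rm op}\le Cdb+4KLb^2\Gamma_j .$$

The choice of $b$ ensures that $4KLR\eta b\le\frac14$. Using (13) and $mb\le2T$, we obtain

$$b\,\mathbb E\sum_j\Gamma_j\le C\ell\sqrt{dr_*T}+\frac{CT}{b^2}\le C\big(\ell\sqrt{dr_*T}+\bar q\big). \tag{23}$$

With probability at least $1-1/T$, Lemma A.2 holds before every batch after the first. Work on this event. By (11), we have $\|g\|\le KL$ and $\langle g,\theta\rangle\ge cL$ in every batch that starts after round $n_0=Cdr_*\ell/L^2$.

In those batches, (17) gives $\|v_j-\theta\|\le C\sin\alpha_j$. Then (15) and (16) give $\operatorname{Reg}(v_j)\le C\Gamma_j$, so their total cost is bounded through (23).

By (16), the earlier batches cost at most

$$CL\min\{T,n_0\}+b\le C\sqrt{dr_*T\ell}.$$

The failure event contributes at most two. Combining these estimates with $R_T\le T$ proves the theorem. ∎
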